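# Inference for Support Vector and Median Regression under Symmetric Errors: The Minimum Rankscore Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We test $k$ coefficients of a linear support vector regression (SVR) or median regression by minimizing a studentized rankscore statistic over the other $d$ coefficients. We show that, for independent symmetric errors, $\chi^2_k$ critical values are valid up to an explicit error term. The errors may be arbitrarily heteroskedastic and need not have densities. If leverages are balanced and a nonvanishing share of the design lies outside the SVR tube, the error term vanishes when $(d+k)^5\log^3n=o(n)$. For $k=1$ it suffices that $d^2\log n=o(n)$, or $d^2=o(n)$ in median regression, and validity can fail once $d^2/n\to\infty$. A randomly weighted version is valid under symmetry for every sample size and every full-rank design. In regular models of fixed dimension, the unweighted test has the local power of the Wald test with known asymptotic variance. If symmetry is weakened to a zero conditional median, the worst case requires more than $d+k-1$ degrees of freedom. The main tool is a version of Gromov's Gaussian waist theorem with nuisance parameters.

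## 1 Introduction

The asymptotic variance of a linear SVR or median regression estimator depends on the conditional density of the errors. Estimating that density requires a bandwidth, and the choice of bandwidth affects the reported error bars. Bai, Ho, Pouliot and Shea (2019) avoid this choice by inverting a rankscore test built from the dual of the SVR linear program, in the tradition of Gutenbrunner and Jurečková (1992). They assume that the errors are symmetric, that they have a well-behaved density, and that they are homoskedastic. Symmetry serves to identify the coefficients, and homoskedasticity removes the density from the limit. Their simulations also explore heteroskedastic errors and errors with a gap in their support.

There is a classical way to dispense with homoskedasticity. One minimizes a quadratic form in the scores over the $d$ nuisance coefficients and subtracts $d$ degrees of freedom (Basawa and Koul, 1988; Wei et al., 1990; Ying et al., 1995). The subtraction is justified by linearizing the scores, so a regular density is still assumed, although it is no longer estimated. Without one, the linearization fails and the estimator can have a nonnormal limit (Knight, 1998).

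The same difficulty is familiar from the study of weakly identified nuisance parameters (Stock and Wright, 2000). Subtracting degrees of freedom is known to remain valid in homoskedastic linear instrumental variables regression (Guggenberger et al., 2012; see Hoekstra and Windmeijer, 2026, for recent refinements). In nonlinear models, Andrews and Mikusheva (2016) adjust the critical value using a bound on the curvature of the null manifold. No such bound is available when the error distribution is unrestricted.

Existing finite-sample methods pay other prices. Sign-based methods (Coudin and Dufour, 2009; Chernozhukov et al., 2009) need only a median restriction, but they handle nuisance coefficients by projection and so keep all $d+k$ degrees of freedom. Permutation tests such as those of Lei and Bickel (2021) and Guan (2024) require exchangeable errors. Under symmetry, one can split the sample into groups and fit the model separately in each (Canay et al., 2017; Kuchibhotla et al., 2024; Spector et al., 2025).

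**Contribution** We show that symmetry can replace both homoskedasticity and the density assumptions. The minimized statistic needs only $k$ degrees of freedom, even when it has no chi-square limit. For the usual statistic this holds under leverage conditions, and for one coefficient of a median regression we find the sharp order of the admissible dimension. For a randomly weighted statistic it holds in finite samples with no leverage condition. We also show that a median restriction alone does not suffice.

The explanation is topological. As the nuisance coefficients vary, the scores trace out a surface, and the statistic is a squared distance to that surface. Symmetry makes the equations of the surface odd. A waist inequality in the spirit of Gromov (2003) then implies that the distance is stochastically no larger than it would be for a plane, however the surface is folded. The minimized statistic and its behavior in regular models are classical. To our knowledge, its validity outside those models is new.

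**Outline** Section 2 describes the model. Section 3 defines the test and states the results on size and power. Section 4 gives two counterexamples that delimit them. Section 5 concludes. All proofs are in the appendix.

## 2 Setup and Notation

Let
$$Y_i=X_i'\beta+Z_i'\gamma+U_i,\qquad 1\le i\le n,$$
where $X_i\in\mathbb R^d$, $Z_i\in\mathbb R^k$ and $d,k\ge1$. Put $W_i=(X_i',Z_i')'$ and $m=d+k$. We write $Y,U,X,Z,W$ for the stacked arrays and assume that $W$ has rank $m$. The design may be fixed or random.

**Assumption 2.1.** Conditional on $W$, the vector $(s_1U_1,\dots,s_nU_n)$ has the same distribution as $U$ for every $s\in\{-1,1\}^n$.

This holds if the errors are conditionally independent and symmetric about zero. Their distributions may differ across observations and may have atoms, gaps or no moments. We write $P_*$ for probability conditional on $W$ and on the magnitudes $V_i=|U_i|$.

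The SVR loss is $\rho(u)=\max\{0,|u|-\epsilon\}$ for a given $\epsilon\ge0$. Median regression is the case $\epsilon=0$. The subdifferential $\partial\rho(u)$ equals $\{0\}$ for $|u|<\epsilon$ and $\{\operatorname{sign}u\}$ for $|u|>\epsilon$. At a kink it is the interval between the two adjacent slopes.

Define the leverages and their summaries by
$$h_i=W_i'(W'W)^{-1}W_i,\qquad h=\max_ih_i,\qquad H=\sum_ih_i^2 .$$
Since $\sum_ih_i=m$, we have $m^2/n\le H\le mh$. We call a sequence of designs *balanced* if $h=O(m/n)$.

Let $\kappa\in[0,1]$ be the largest number such that
$$\sum_iW_iW_i'\,I\{V_i\ge\epsilon\}\succeq\kappa\,W'W .$$
Thus $\kappa$ measures the share of the design that lies on or outside the tube. In median regression, $\kappa=1$.

The next assumption is used only to study power.

**Assumption 2.2.** The pairs $(W_i,U_i)$ are i.i.d. from a fixed distribution such that

(a) $E\|W_i\|^2<\infty$.

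(b) Given $W_i$, the error $U_i$ has a symmetric density $f(\cdot|W_i)$ that is bounded by a constant and continuous at $\epsilon$.

(c) The matrices $J=2E[W_iW_i'f(\epsilon|W_i)]$ and $\Omega_\infty=E[W_iW_i'I\{|U_i|\ge\epsilon\}]$ are nonsingular.

Throughout, $C$ denotes an absolute constant whose value may change from line to line, and $\chi_k$ is the square root of a $\chi^2_k$ variable.

## 3 Inference

We test $H_0:\gamma=\gamma_0$. For $b\in\mathbb R^d$, let $r_i(b)=Y_i-Z_i'\gamma_0-X_i'b$ and define
$$\mathcal A(b)=\{a\in\mathbb R^n:a_i\in\partial\rho(r_i(b))\text{ for all }i\},\qquad 
\Omega(b)=\sum_iW_iW_i'\,I\{|r_i(b)|\ge\epsilon\}.$$
The elements of $\mathcal A(b)$ are the rankscore vectors that satisfy complementary slackness at $b$. The *minimum rankscore statistic* is
$$T_n(\gamma_0)=\min_{b\in\mathbb R^d}\ \min_{a\in\mathcal A(b)}\ a'W\,\Omega(b)^{+}W'a, \tag{1}$$
where $^+$ denotes the Moore–Penrose inverse. The criterion is the explained sum of squares in a regression of $a$ on $W$ among the observations on or outside the tube. The minimum is attained because $(\mathcal A(b),\Omega(b))$ takes finitely many values.

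Bai et al. (2019) evaluate the rankscores at one value of $b$, the $\ell_1$-penalized restricted estimate. Because (1) searches over all $b$, it does not depend on the penalty.

Let $c_{1-\alpha}$ be the $1-\alpha$ quantile of $\chi^2_k$. We reject when $T_n(\gamma_0)>c_{1-\alpha}$, which gives the confidence region
$$C_n=\{\gamma_0:T_n(\gamma_0)\le c_{1-\alpha}\}.$$
When $k=1$, the error bars are the infimum and supremum of $C_n$.

Our main result bounds the null distribution without any linearization.

**Theorem 3.1.** *Suppose Assumption 2.1 and $H_0$ hold, and let $\Delta=m^3(\log n)^3H/\kappa^2$. Then, for every $c>0$,*
$$P_*\{T_n(\gamma_0)>c\}\le P\{\chi^2_k>c\}+C\Delta^{1/5}.$$

In median regression the error term depends only on the design, so the bound is uniform over all error distributions that satisfy Assumption 2.1. For balanced designs with $\kappa$ bounded away from zero, the error term vanishes when $m^5\log^3n=o(n)$.

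**Corollary 3.1.** *Fix $d,k$ and constants $M,\delta>0$. Let $\mathcal P$ be the set of distributions of i.i.d. observations such that $U_i$ is symmetric given $W_i$, $E\|W_i\|^{2+\delta}\le M$, and $E[W_iW_i'I\{|U_i|\ge\epsilon\}]\succeq M^{-1}I_m$. Then*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{\gamma\in C_n\}\ge1-\alpha .$$

For error bars on one coefficient, the dimension may be much larger.

**Theorem 3.2.** *Let $k=1$, and consider any sequence of models satisfying Assumption 2.1 and $H_0$. Suppose that either*

*(a) $\epsilon=0$ and $H\xrightarrow{P}0$, or*

*(b) $mh\log n/\kappa^2\xrightarrow{P}0$.*

*Then $\limsup_nP\{T_n(\gamma_0)>c\}\le P\{\chi^2_1>c\}$ for every $c>0$.*

For balanced designs, (a) amounts to $d^2=o(n)$. Theorem 4.2 shows that this order cannot be improved.

The leverage conditions can be removed by randomization. Draw $w_1,\dots,w_n$ as absolute values of independent standard normal variables, independently of the data. With $\odot$ denoting the coordinatewise product, define
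$$T_n^w(\gamma_0)=\min_{b\in\mathbb R^d}\ \min_{a\in\mathcal A(b)}\ (w\odot a)'W(W'W)^{-1}W'(w\odot a).$$

**Theorem 3.3.** *Suppose Assumption 2.1 and $H_0$ hold. For every $n,d,k$, every design of rank $m$, every $\epsilon\ge0$ and every $c>0$,*
$$P_*\{T_n^w(\gamma_0)>c\}\le P\{\chi_k^2>c\}.$$

The next result adapts the classical theory of minimized score statistics to SVR. It shows that the $\chi^2_k$ bounds above are attained in the limit.

**Theorem 3.4.** *Suppose Assumption 2.2 holds and $\gamma=\gamma_0+\mu/\sqrt n$. Let $\hat\gamma_n$ be an unpenalized SVR estimate, and let $\Sigma_\gamma$ be the lower right $k\times k$ block of $J^{-1}\Omega_\infty J^{-1}$. Then*
$$T_n(\gamma_0)=n(\hat\gamma_n-\gamma_0)'\Sigma_\gamma^{-1}(\hat\gamma_n-\gamma_0)+o_P(1),$$
*and the limit distribution is $\chi^2_k$ with noncentrality $\mu'\Sigma_\gamma^{-1}\mu$. If $\epsilon=0$, the limit distribution of $T_n^w(\gamma_0)$ is $\chi^2_k$ with noncentrality $(2/\pi)\mu'\Sigma_\gamma^{-1}\mu$.*

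**Remark 3.1.** In regular median regression, the cost of the finite-sample guarantee in Theorem 3.3 is the same for every fixed $d$. For $k=1$ and $\alpha=0.05$, the limiting acceptance region has half-width $1.96\sqrt{\pi/2}=2.46$ standard errors. Projection of the unweighted sign statistic uses a $\chi^2_{d+1}$ quantile, which gives $4.44$ standard errors when $d=10$. ■

**Remark 3.2.** Under $H_0$, both statistics depend only on $U$ and the column spaces of $X$ and $W$. If $Z$ is endogenous, one may therefore replace it in $W$ by $k$ instruments and leave $r_i(b)$ unchanged. Theorems 3.1–3.3 then hold whatever the strength of the instruments, provided Assumption 2.1 holds conditional on $X$ and the instruments. ■

**Remark 3.3.** The hyperplanes $r_i(b)=\pm\epsilon$ divide $\mathbb R^d$ into at most $(Cn)^d$ faces. On each face, (1) is a convex quadratic program, so the cost is polynomial in $n$ for fixed $d$. The theorems concern the global minimum. A local search can certify that $H_0$ is accepted, but not that it is rejected. ■

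## 4 Counterexamples

We first show that symmetry cannot be replaced by a median restriction.

**Theorem 4.1.** *Let $\epsilon=0$, and fix $d,k\ge1$ and $c,\delta>0$. There is a distribution of i.i.d. observations, with bounded regressors, an intercept, continuous errors and $P\{U_i>0\mid W_i\}=1/2$, such that under $H_0$*
$$\liminf_{n\to\infty}P\{T_n(\gamma_0)>c\}\ge\tfrac12P\{\chi^2_{d+k-1}>c\}+\tfrac12P\{\chi^2_{d+k}>c\}-\delta .$$

With $d=10$ and $k=1$, a nominal 5% test can thus reject a true hypothesis more than 95% of the time. Evaluating (1) at $b=\beta$ shows that $\chi^2_{d+k}$ critical values remain asymptotically valid in such models. For this statistic, projection is therefore nearly unimprovable under a median restriction, whereas symmetry saves all $d$ degrees of freedom.

We next show that the unweighted test can fail beyond the range of Theorem 3.2(a), even when the design is balanced and every leverage tends to zero.

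**Theorem 4.2.** *Let $\epsilon=0$ and $k=1$, and fix a positive integer $r$. Let $q\to\infty$ through odd integers, let $d/q\to\infty$, and put $n=(r+1)qd$. There are designs with $h\sim(r+1)d/n$, and independent symmetric errors, such that under $H_0$*
$$T_n(\gamma_0)\xrightarrow{d}(1+r)\chi^2_1 .$$

Here $d^2/n$ may diverge arbitrarily slowly, and the limiting size approaches one as $r$ grows. The weighted test remains valid in this example by Theorem 3.3.

## 5 Conclusion

Symmetry is usually imposed on SVR so that it estimates the conditional median. We have shown that it also justifies a bandwidth-free chi-square test under arbitrary heteroskedasticity, with no density assumption. The unweighted test needs conditions on the leverages and on the share of the design outside the tube. The weighted test needs neither.

Three questions remain open. For $k\ge2$, we do not know whether the unweighted test is valid over the whole range of dimensions in Theorem 3.2. Our power result covers only fixed dimension. Finally, we do not have an algorithm for (1) whose cost is polynomial in $d$.

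## Appendix A Proofs

The following conventions apply in Sections A.1, A.3 and A.4 and in Lemmas A.2 and A.3. We condition on $(W,V)$ and write $U=S\odot V$, where $S$ is uniform on $\{-1,1\}^n$. After a translation of $b$ and a Gram–Schmidt transformation, we may assume that $r(b)=U-Xb$, that $W'W=I_m$, and that $X$ consists of the first $d$ columns of $W$. Then $\|W_i\|^2=h_i$. The vector $G$ is standard normal in $\mathbb R^n$.

Let $\psi(u)=\operatorname{sign}(u)\min\{1,(|u|-\epsilon)_+/\delta\}$, with $\delta>0$ chosen as in Lemma A.2. This function is continuous, odd and nondecreasing. It satisfies
$$t\,\psi(u-t)\le|u|\qquad\text{for all }t,u, \tag{2}$$
because the left side is positive only if $|t|<|u|$. Define
$$e_i(b)=\frac{\psi(V_i-X_i'b)+\psi(-V_i-X_i'b)}2,\qquad 
o_i(b)=\frac{\psi(V_i-X_i'b)-\psi(-V_i-X_i'b)}2 .$$
Then $e_i$ is odd, $o_i$ is even, $o_i\ge0$, and $|e_i|+o_i\le1$. For $x\in\mathbb R^n$ put
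$$a(b,x)=e(b)+x\odot o(b).$$
Thus $a_i(b,S)=\psi(r_i(b))$ and $a(-b,-x)=-a(b,x)$.

Let $\omega_i^\pm(b)=I\{|\pm V_i-X_i'b|\ge\epsilon\}$, and let
$$\bar\Omega(b)=\tfrac12\sum_iW_iW_i'\,(\omega_i^+(b)+\omega_i^-(b))$$
be the mean of $\Omega(b)$ over $S$. If $V_i\ge\epsilon$, at least one of $\omega_i^\pm(b)$ equals one. Hence $\bar\Omega(b)\succeq(\kappa/2)I_m$. When $\kappa>0$, define
$$A_b=\bar\Omega(b)^{-1/2}W'\operatorname{diag}(o(b)),\qquad p_b=\bar\Omega(b)^{-1/2}W'e(b),\qquad D(x)=\inf_b\|A_bx+p_b\|.$$
The function $D$ is even. Since $o_i^2\le(\omega_i^++\omega_i^-)/2$,
$$\|A_b\|_{\rm op}\le1,\qquad\text{and column $i$ of $A_b$ has norm at most }\eta_i:=\sqrt{2h_i/\kappa}. \tag{3}$$

### A.1 Proof of Theorem 3.1

We may assume that $\Delta$ is smaller than a fixed absolute constant, since otherwise the bound is trivial. Note that $1/(n\kappa^2)\le\Delta$.

*Step 1: Gaussian signs.* We apply Lemma A.1 to $F(x,b)=W'a(b,x)$, which is continuous and odd. If $|X_i'b|>V_i+\epsilon+\delta$, then $a_i(b,x)=-\operatorname{sign}(X_i'b)$. It follows that
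$$b'X'a(b,x)\le-\|Xb\|_1+\sum_i(V_i+\epsilon+\delta)(2+|x_i|).$$
The right side is negative for large $\|b\|$, uniformly over bounded $x$, as the lemma requires.

If $F(x^*,b^*)=0$, then $D(x)\le\|A_{b^*}(x-x^*)\|\le\|x-x^*\|$ by (3). Lemma A.1 therefore gives
$$P\{D(G)>t\}\le P\{\chi_k>t\}\qquad\text{for all }t. \tag{4}$$

*Step 2: actual signs.* Let $D_{\mathcal B}(x)=\min_{b\in\mathcal B}\|A_bx+p_b\|$, where $\mathcal B$ is the finite set of Lemma A.3(a). For $\|x\|\le2\sqrt n$,
$$D(x)\le D_{\mathcal B}(x)\le D(x)+\sqrt{2/\kappa}\,n^{-2}(\|x\|+\sqrt n)\le D(x)+5\Delta .$$
Also $P\{\|G\|>2\sqrt n\}\le1/n\le\Delta$. Apply Lemma A.4 to $D_{\mathcal B}$ with $\tau=\Delta^{1/5}$. Since $\log|\mathcal B|\le Cd\log n$ and $\sum_i\eta_i^4=4H/\kappa^2$, its error term is at most $C\tau^{-4}\Delta=C\tau$. Using (4) and the fact that the density of $\chi_k$ is at most one, we obtain
$$P_*\{D(S)>t\}\le P\{\chi_k>t-3\tau-5\Delta\}+C\tau\le P\{\chi_k>t\}+C\tau .$$

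*Step 3: studentization.* Let $\zeta$ be as in Lemma A.3(b). Then $\sqrt k\,\zeta\le C\sqrt\Delta$, so we may assume $\zeta\le1/2$. By Lemmas A.2 and A.3(b), with probability at least $1-1/n$,
$$T_n(\gamma_0)\le D(S)^2/(1-\zeta). \tag{5}$$
The density $f_k$ of $\chi_k$ satisfies $tf_k(t)=E[\chi_k]f_{k+1}(t)\le\sqrt k$. Replacing the threshold $\sqrt c$ by $\sqrt{c(1-\zeta)}$ therefore changes its tail probability by at most $\sqrt k\,\zeta$. Together with Step 2, this proves the theorem. ■

### A.2 Proof of Corollary 3.1

The moment bound gives a weak law of large numbers, uniform over $\mathcal P$, for both matrices in the definition of $\kappa$. Hence, uniformly over $\mathcal P$, we have $1/\kappa=O_P(1)$ and
$$h=O_P\big(n^{-1}\max_i\|W_i\|^2\big)=O_P(n^{-\delta/(2+\delta)}).$$
Since $H\le mh$, it follows that $\sup_{\mathcal P}E[\min\{1,C\Delta^{1/5}\}]\to0$. Now take expectations in Theorem 3.1. ■

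### A.3 Proof of Theorem 3.2

It suffices to treat nonrandom sequences $(W,V)$ that satisfy (a) or (b). In both cases $\eta:=\max_i\eta_i\to0$ and $\sum_i\eta_i^4\to0$.

In case (a), $\Omega=\bar\Omega=I_m$, so $T_n\le D(S)^2$ by Lemma A.2. In case (b), (5) holds with probability tending to one and $\zeta\to0$. It is thus enough to prove that
$$\limsup P_*\{D(S)>t\}\le2\Phi(-t),\qquad t>0, \tag{6}$$
where $\Phi$ is the standard normal distribution function. Write $s^i$ for $s$ with its $i$th sign reversed.

*Step 1: an odd function whose zeros make $D$ small.* For $x\in[-1,1]^n$, the coordinate $a_i(b,x)$ is a convex combination of the two values $\psi(\pm V_i-X_i'b)$. So, for $\nu>0$, the map $b\mapsto\nu b-X'a(b,x)$ is the gradient of a strongly convex function. Its unique zero $b(x)$ is continuous and odd in $x$, and so is $\xi(x)=Z'a(b(x),x)$.

By (2), $\nu\|b(x)\|^2\le\sum_iV_i$. If $\xi(x)=0$, then $W'a(b(x),x)=(\nu b(x),0)$. We choose $\nu$ so small that this implies $D(x)\le\eta$. By (3), if $\xi$ vanishes somewhere on an edge of the cube, then $D\le3\eta$ at both ends of that edge.

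Put $K(s)=D(s)I\{\xi(s)>0\}$. Since $\xi$ is odd and $D$ is even,
$$P_*\{K(S)>0\}\le\tfrac12,\qquad P_*\{D(S)>t\}=2P_*\{K(S)>t\}\quad\text{for }t>3\eta .$$

*Step 2: increments of $D$.* Define
$$\Xi(s)=\sup_{b,\ \|v\|=1}\Big(\sum_i\big(-s_i(A_b'v)_i\big)_+^2-\tfrac12\Big)_+ .$$
This quantity is at most $1/2$, and we claim that $E\,\Xi(S)\to0$. For any vector $y$,
$$\sum_i(-s_iy_i)_+^2=\tfrac12\|y\|^2-\tfrac12\sum_is_iy_i|y_i| .$$
In case (b), the claim follows from this identity and Lemma A.3(b).

In case (a), $(A_b'v)_i=o_i(b)W_i'v$ with $0\le o_i\le1$, so we may replace $(A_b'v)_i$ by $W_i'v$. The function $u\mapsto u|u|$ is $2\sqrt{h_i}$-Lipschitz on $[-\sqrt{h_i},\sqrt{h_i}]$. The Rademacher contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives
$$E\sup_{\|v\|=1}\Big|\sum_iS_i\,W_i'v\,|W_i'v|\Big|\le4E\Big\|\sum_iS_i\sqrt{h_i}\,W_i\Big\|\le4\sqrt H ,$$
which proves the claim.

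Now suppose $D(s)>0$. Use the inequality $\|y+z\|\le\|y\|+y'z/\|y\|+\|z\|^2/(2\|y\|)$ with $y=A_bs+p_b$. With $v=y/\|y\|$, it gives
$$D(s^i)\le\|y\|-2s_i(A_b'v)_i+2\eta_i^2/D(s).$$
Letting $b$ approach the infimum that defines $D(s)$, we obtain
$$\Big(\sum_i\big(D(s^i)-D(s)\big)_+^2\Big)^{1/2}\le\sqrt{2+4\Xi(s)}+\frac{2(\sum_i\eta_i^4)^{1/2}}{D(s)}. \tag{7}$$

*Step 3: isoperimetry.* Let $\mathcal I=\Phi'\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. Bobkov (1997) proved that every $g:\{-1,1\}^n\to[0,1]$ satisfies
$$\mathcal I(Eg)\le E\sqrt{\mathcal I(g)^2+|\nabla g|^2},\qquad |\nabla g|^2(s)=\tfrac14\sum_i\big(g(s^i)-g(s)\big)^2 .$$
Fix $t,\tau>0$ and take
$$g=\min\{1,(K-t)_+/\tau\},\qquad \mathcal E=\{t-2\eta\le K\le t+\tau+2\eta\}.$$
Suppose $n$ is so large that $3\eta<t$. If $g(s)\ne g(s^i)$, then $K=D$ at both points by Step 1, and both lie in $\mathcal E$ by (3). Counting each such edge from its lower end and using (7),
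$$E|\nabla g|^2\le\frac1{2\tau^2}E\Big[I_{\mathcal E}\sum_i\big(D(S^i)-D(S)\big)_+^2\Big]\le\frac{P_*(\mathcal E)}{\tau^2}+o(1).$$
Both $\mathcal I(g)$ and $|\nabla g|$ vanish outside $\mathcal E$. Bobkov's inequality and the Cauchy–Schwarz inequality now yield
$$\mathcal I(Eg)\le(1+1/\tau)P_*(\mathcal E)+o(1).$$

Consider any subsequence along which $P_*\{K(S)>t\}$ converges to a nonincreasing function $\Pi(t)\le1/2$ at the continuity points of $\Pi$. For continuity points $t$ and $t+\tau$,
$$\mathcal I(\Pi(t+\tau))\le(1+1/\tau)\big(\Pi(t)-\Pi(t+\tau)\big).$$
Hence $-\Pi'\ge\mathcal I(\Pi)$ almost everywhere. Where $\Pi>0$, the function $-\Phi^{-1}(\Pi)$ is nonnegative and nondecreasing, with derivative at least one almost everywhere. Thus $\Pi(t)\le\Phi(-t)$. Helly's selection theorem and Step 1 give (6). ■

### A.4 Proof of Theorem 3.3

The vector $G=w\odot S$ is standard normal. Define
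$$\tilde a_i(b,x)=|x_i|e_i(b)+x_io_i(b)=|x_i|\,\psi\big(\operatorname{sign}(x_i)V_i-X_i'b\big).$$
By Lemma A.2, $\sqrt{T_n^w}\le\inf_b\|W'\tilde a(b,G)\|$. Since $|e_i|+o_i\le1$, the map $x\mapsto W'\tilde a(b,x)$ is 1-Lipschitz for each $b$.

For $\nu>0$, let $F(x,b)=W'\tilde a(b,x)-(\nu b,0)$. This map is continuous and odd. By (2), its first block satisfies
$$b'F_1(x,b)\le\|x\|\|V\|-\nu\|b\|^2 .$$
So Lemma A.1 applies, and every zero $(x^*,b^*)$ of $F$ satisfies $\|\nu b^*\|^2\le\nu\|x^*\|\|V\|$.

With probability at least $P\{\chi_k<t\}$, some zero has $\|G-x^*\|<t$. On that event,
$$\sqrt{T_n^w}\le\|W'\tilde a(b^*,G)\|\le t+\big(\nu(\|G\|+t)\|V\|\big)^{1/2}.$$
Take $t=\sqrt c$ and let $\nu\downarrow0$. ■

### A.5 Proof of Theorem 3.4

We use the convexity method of Pollard (1991). Put $G_n=n^{-1/2}\sum_iW_i\rho'(U_i)$, so that $G_n\xrightarrow{d}N(0,\Omega_\infty)$. Define the convex function
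$$L_n(\theta)=\sum_i\big\{\rho(U_i-W_i'\theta/\sqrt n)-\rho(U_i)\big\}+\theta'G_n .$$
By symmetry and dominated convergence,
$$EL_n(\theta)=nE\int_0^{|W_i'\theta|/\sqrt n}P\{|U_i-\epsilon|\le u\mid W_i\}\,du\to\tfrac12\theta'J\theta .$$
The variance of $L_n(\theta)$ is at most $4E\big[(W_i'\theta)^2I\{||U_i|-\epsilon|\le|W_i'\theta|/\sqrt n\}\big]$, which tends to zero. Hence $L_n(\theta)\xrightarrow{P}\theta'J\theta/2$. By convexity, $\sqrt n(\hat\gamma_n-\gamma)$ equals the last block of $J^{-1}G_n$ up to $o_P(1)$.

Put $\theta=(\theta_1,-\mu)$ with $\theta_1=\sqrt n(b-\beta)$, so that $r_i(b)=U_i-W_i'\theta/\sqrt n$. For $a\in\mathcal A(b)$, the vector $G_n-n^{-1/2}W'a$ is a subgradient of $L_n$ at $\theta$. When convex functions converge to a differentiable limit, their subgradients converge uniformly on compact sets (Rockafellar, 1970, Theorem 24.5). Applying this along almost surely convergent subsequences gives
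$$n^{-1/2}W'a=G_n-J\theta+o_P(1), \tag{8}$$
uniformly over bounded $\theta_1$ and $a\in\mathcal A(b)$. Also $\Omega(b)/n\xrightarrow{P}\Omega_\infty$ uniformly over bounded $\theta_1$, because $P\{|U_i|=\epsilon\}=0$.

Suppose $\theta_1=tv$ with $\|v\|=1$ and $t>M$. Monotonicity of subgradients and (8) at $\theta_1=Mv$ give
$$-v'X'a/\sqrt n\ge\lambda_{\min}(J)M-\|G_n\|-\|J\|_{\rm op}\|\mu\|-o_P(1).$$
Since $\Omega(b)\preceq W'W=O_P(n)$, such values of $\theta_1$ attain the minimum in (1) with arbitrarily small limiting probability when $M$ is large. Therefore
$$T_n(\gamma_0)=\min_{\theta_1}\,(J^{-1}G_n-\theta)'J\Omega_\infty^{-1}J(J^{-1}G_n-\theta)+o_P(1).$$
Carrying out the minimization gives the first claim.

For $T_n^w$ with $\epsilon=0$, repeat the argument with weighted losses. Since $Ew_i^2=1$ and $Ew_i=\sqrt{2/\pi}$, the score variance is still $\Omega_\infty=E[W_iW_i']$, while $J$ is multiplied by $\sqrt{2/\pi}$. ■

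### A.6 Proof of Theorem 4.1

Take $\beta=0$ and fix $p\in(0,1)$. The first regressor is $1$. The regressor $Z_{i1}$ takes the values $0,p^{-1/2},-p^{-1/2}$ with probabilities $1-p,p/2,p/2$. The remaining regressors are fair signs, and all regressors are independent. Then $E[W_iW_i']=I_m$. Given $W_i$, let $U_i$ be uniform on

- $[-2,-1]\cup[1,2]$ if $Z_{i1}=0$;
- $[-2,-1]\cup[0,1]$ if $Z_{i1}>0$;
- $[-1,0]\cup[1,2]$ if $Z_{i1}<0$.

Then $G_n=n^{-1/2}W'\operatorname{sign}(U)\xrightarrow{d}N(0,I_m)$. For $a\in\mathcal A(b)$, put $\check a=a-\operatorname{sign}(U)$.

Suppose first that $\|b\|_1\ge1$. Some support point $x$ of $X_i$ has $|x'b|=\|b\|_1$. Every term $\check a_iX_i'b$ is nonpositive. The term equals $-2\|b\|_1$ if $X_i=x$ and $U_i$ lies strictly between $0$ and $\operatorname{sign}(x'b)$. With probability tending to one, there are at least $c_0n$ such observations for every support point and both signs, where $c_0>0$ does not depend on $n$. Then $\|n^{-1/2}X'\check a\|_\infty\ge2c_0\sqrt n$. So, with probability tending to one, no such $b$ attains the minimum in (1).

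Suppose next that $\|b\|_1<1$. Then $\check a_i\neq0$ only if $|U_i|<1$, and in that case $Z_{i1}\check a_i=-p^{-1/2}|\check a_i|$. Hence $W'\check a$ lies in the convex cone
$$\mathcal K_p=\{y\in\mathbb R^m:|y_j|\le-\sqrt p\,y_{d+1}\text{ for all }j\ne d+1\}.$$
It follows that $T_n(\gamma_0)\ge\operatorname{dist}(-G_n,\mathcal K_p)^2-o_P(1)$.

As $p\downarrow0$, the cones decrease to a ray. The squared distance from a standard normal vector to a ray is an equal mixture of $\chi^2_{m-1}$ and $\chi^2_m$. Taking $p$ small proves the theorem. ■

### A.7 Proof of Theorem 4.2

Take $\beta=0$, and let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^d$. Group $j\le d$ contains $q$ *main* observations with $(X_i,Z_i)=(\mathbf e_j,0)$ and $rq$ *side* observations with $(X_i,Z_i)=(\mathbf e_j/n,1)$. Attach to each observation an independent point $\tilde U_i$, uniform on $[-1,1]$. Set $U_i=\tilde U_i$ for main observations and $U_i=\tilde U_i/n$ for side observations. Every residual in group $j$ then has the sign of $\tilde U_i-b_j$.

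Replacing $\mathbf e_j/n$ by zero changes the projection onto the columns of $W$ by $O(1/n)$ in operator norm. Hence $h\sim1/q$. Since $\|a\|\le\sqrt n$, the square root of the criterion in (1) is uniformly within $o(1)$ of $\sqrt Q$, where
$$Q=\frac1q\sum_jt_j^2+z^2,\qquad z=\frac1{\sqrt{rqd}}\sum_jz_j .$$
Here $t_j$ and $z_j$ are the sums of the $a_i$ over the main and side observations of group $j$.

Let $\hat b_j$ be the median of the main points in group $j$, and let $\hat z_j,\hat z$ be the values of $z_j,z$ at $b=\hat b$. At $\hat b$ we can take every $t_j=0$, so $\min Q\le\hat z^2$.

We have $E\hat b_j^2=1/(q+2)$ and $E\hat b_j^4=O(q^{-2})$. So the $\hat z_j$ are i.i.d. with mean zero, fourth moment $O(q^2)$, and variance $rq(1-E\hat b_j^2)+r^2q^2E\hat b_j^2$. By Lyapunov's theorem, $\hat z\xrightarrow{d}N(0,1+r)$. It remains to show that $\min Q\ge\hat z^2-o_P(1)$.

The main points of group $j$ divide the line into $q+1$ gaps. The numbers of side points in these gaps are exchangeable, and their $\ell$th factorial moments are at most $\ell!\,r^\ell$. Let $M_j$ be the largest average count over a run of consecutive gaps that starts at $\hat b_j$ and goes in either direction. Successive averages of exchangeable variables form a reverse martingale. By Doob's inequality, $EM_j^4$ is bounded by a constant that depends only on $r$.

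If $b_j$ lies in the $\ell$th gap from $\hat b_j$, or at the far end of that gap, then $|t_j|\ge2\ell-1$ and $|z_j-\hat z_j|\le2\ell M_j$. Consequently, almost surely,
$$|z_j-\hat z_j|\le2M_j|t_j|\,I\{|t_j|\ge1\}.$$
Fix $B>0$. On the event $|\hat z|\le B$ we have $z^2\ge\hat z^2-2B|z-\hat z|$, and so
$$Q-\hat z^2\ \ge\ \sum_j\Big(\frac{t_j^2}q-\frac{4BM_j|t_j|\,I\{|t_j|\ge1\}}{\sqrt{qd}}\Big)\ \ge\ -\frac{4B^2}d\sum_jM_j^2\,I\Big\{M_j>\frac{\sqrt{d/q}}{4B}\Big\}.$$
The last expression does not depend on $(b,a)$. Its expectation tends to zero because $d/q\to\infty$. Since $B$ is arbitrary, the proof is complete. ■

### A.8 Auxiliary Lemmas

The first lemma is the waist inequality. Without the parameter $b$, it is the Gaussian case of Theorem 4.2 of Akopyan and Karasev (2020), an odd version of the theorem of Gromov (2003). The parity argument on a binary tree comes from those papers. We add the parameter $b$, and we replace their convex partitions by Gaussian mixtures. The mixtures are a discrete form of the stochastic localization of Eldan (2013), which Klartag (2018) applied to neighborhoods of complex-analytic sets.

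**Lemma A.1.** *Let $F=(F_1,F_2):\mathbb R^n\times\mathbb R^d\to\mathbb R^d\times\mathbb R^k$ be continuous, with $F(-x,-b)=-F(x,b)$. Suppose that for every bounded set of values of $x$ there is an $R>0$ such that $b'F_1(x,b)<0$ on that set whenever $\|b\|=R$. Let*
$$\mathcal Z=\{x:F(x,b)=0\text{ for some }b\}.$$
*If $G\sim N(0,I_n)$, then $P\{\operatorname{dist}(G,\mathcal Z)>t\}\le P\{\chi_k>t\}$ for all $t>0$.*

PROOF OF LEMMA A.1. The set $\mathcal Z$ is symmetric and contains $0$, so we may assume $n>k$. We will approximate $N(0,I_n)$ by a mixture of nearly $k$-dimensional Gaussians whose centers all lie in $\mathcal Z$.

*Step 1: splitting a Gaussian.* Fix $\sigma\in(0,1/2)$. For a positive definite matrix $\Sigma$ and a vector $v\ne0$, put
$$u=\sigma\,\Sigma v/\sqrt{v'\Sigma v},\qquad\tilde\Sigma=\Sigma-uu' .$$
Then $0\prec\tilde\Sigma\preceq\Sigma$. *Splitting along $v$* replaces $N(x,\Sigma)$ by the equal mixture of $N(x+u,\tilde\Sigma)$ and $N(x-u,\tilde\Sigma)$.

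After an affine change of variables, this replaces a single $N(0,1)$ coordinate by the equal mixture of $N(\pm\sigma,1-\sigma^2)$. The density of that mixture is a smooth even function of $\sigma$ with values in $L^1$. Its $\sigma^2$ term vanishes, because the contributions of the shift and of the reduced variance cancel. A split therefore changes the distribution by at most $C\sigma^4$ in total variation.

A *frame* is an $n\times(k+1)$ matrix $E$ with orthonormal columns. If $v=Ez$ for some $z$ in the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$, the matrix determinant lemma gives
$$\det(E'\tilde\Sigma E)=(1-\sigma^2)\det(E'\Sigma E). \tag{9}$$
Fix $\tau\in(0,1)$, and take a finite $\tau$-net of the frames in operator norm. Let $E_0,\dots,E_L$ list each member of the net $\lceil(k+1)\log(1/\tau)/\sigma^2\rceil$ times.

Start from $N(0,I_n)$ and split successively along $E_0z_0,\dots,E_Lz_L$, for arbitrary $z_j\in\mathbb S^k$. At each split keep the component centered at $x+u$. Call the result $N(x(z),\Sigma(z))$. Its center is a continuous function of $z=(z_0,\dots,z_L)$, with $x(-z)=-x(z)$ and $\|x(z)\|\le(L+1)\sigma$.

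No split increases any of the determinants $\det(E'\Sigma E)$. By (9), $\lambda_{\min}(E'\Sigma(z)E)\le\tau$ for every frame in the net. Since $\Sigma(z)\preceq I_n$, the same bound holds with $3\tau$ for all frames. By the Courant–Fischer theorem, the $(k+1)$st largest eigenvalue of $\Sigma(z)$ is at most $3\tau$. Hence, for every $z$,
$$\|N(0,\Sigma(z))\|^2\quad\text{is stochastically dominated by}\quad\chi_k^2+3\tau\chi^2_{n-k}, \tag{10}$$
where the two chi-square variables are independent.

*Step 2: a tree of splits.* Take the complete binary tree with $N=2^L$ leaves, and add one edge, the *stem*, above its root. A *labeling* assigns a point of $\mathbb S^k$ to each edge, with opposite points on sibling edges. The labelings form the manifold $(\mathbb S^k)^N$.

For a leaf $\ell$, let $z^\ell=(z_0^\ell,\dots,z_L^\ell)$ be the labels on the path from the stem to $\ell$. Put
$$\Lambda=\frac1N\sum_\ell N\big(x(z^\ell),\Sigma(z^\ell)\big).$$
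Sibling edges give the two components of a split. The stem gives one component of the first split, and the other is its reflection through the origin. So, for every labeling, the average of $\Lambda$ and its reflection is within $C(L+1)\sigma^4$ of $N(0,I_n)$ in total variation.

*Step 3: placing every center in $\mathcal Z$.* Choose $R$ for the ball $\|x\|\le(L+1)\sigma$. Let $\mathcal M$ be the space of labelings together with one vector $b_\ell\in\mathbb R^d$, $\|b_\ell\|\le R$, for each leaf. It is compact and has dimension $N(d+k)$. Define two maps from $\mathcal M$ to $(\mathbb R^{d+k})^N$ by
$$\Psi_1=\big(F(x(z^\ell),b_\ell)\big)_\ell,\qquad \Psi_0=\Big(-b_\ell,\ \sum_{j=0}^L\operatorname{pr}(z_j^\ell)\Big)_\ell,$$
where $\operatorname{pr}:\mathbb R^{k+1}\to\mathbb R^k$ drops the last coordinate.

Let $\Gamma$ be the product of $\{\pm1\}$ and the automorphism group of the rooted binary tree. Its order is $2\cdot2^{N-1}=2^N$. Automorphisms permute the edges and leaves, and the sign multiplies all labels and all $b_\ell$. On the target space, $\Gamma$ permutes the leaves and multiplies by the sign. Both $\Psi_0$ and $\Psi_1$ are equivariant.

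The action on $\mathcal M$ is free. An element with negative sign changes the label of the stem. Any other nontrivial element exchanges some pair of sibling edges, and these carry opposite labels.

Consider the sums $\sum_j\operatorname{pr}(z_j^\ell)$. Their average over the leaves below a given edge is the sum of the projected labels from the stem down to that edge. These sums are therefore an invertible linear function of the $N$ free projected labels. It follows that $\Psi_0$ vanishes exactly when every $b_\ell$ is zero and every label is a pole of $\mathbb S^k$. There are $2^N$ such points. They are nondegenerate zeros, and they form a single orbit of $\Gamma$.

The homotopy $(1-t)\Psi_0+t\Psi_1$ has no zero with $\|b_\ell\|=R$, because there the first block at leaf $\ell$ has negative inner product with $b_\ell$. On the quotient of the interior of $\mathcal M$ by $\Gamma$, it is thus a homotopy of sections of a vector bundle, with all zeros in a compact set. The rank of the bundle equals the dimension of the base, and the section $\Psi_0$ has exactly one zero, which is nondegenerate.

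The mod 2 intersection number with the zero section is invariant under such homotopies (Guillemin and Pollack, 1974, Chapter 2). Hence $\Psi_1$ has a zero, since otherwise a smooth approximation of it would have none. For the corresponding labeling, $x(z^\ell)\in\mathcal Z$ for every leaf.

*Step 4: conclusion.* Use this labeling in Step 2. By (10) and the symmetry of $\mathcal Z$,
$$P\{\operatorname{dist}(G,\mathcal Z)>t\}\le P\{\chi_k^2+3\tau\chi^2_{n-k}>t^2\}+C(L+1)\sigma^4 .$$
For fixed $\tau$ we have $L=O(\sigma^{-2})$. Let $\sigma\to0$ and then $\tau\to0$. ■

**Lemma A.2.** *Given $(W,V)$, the following holds for all sufficiently small $\delta>0$. For every sign vector $S$ and every $b$, there is a $\tilde b$ such that $a(b,S)\in\mathcal A(\tilde b)$ and $\Omega(\tilde b)\succeq\Omega(b)$.*

PROOF OF LEMMA A.2. Given $S$ and $b$, impose one of the following constraints on $\tilde b$ for each $i$:

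- $|r_i(\tilde b)|\le\epsilon$, if $|r_i(b)|<\epsilon$;
- $r_i(\tilde b)=\pm\epsilon$, if $\epsilon\le\pm r_i(b)\le\epsilon+\delta$;
- $\pm r_i(\tilde b)\ge\epsilon$, if $\pm r_i(b)>\epsilon+\delta$.

Any solution has the required properties, and $b$ itself violates each constraint by at most $\delta$.

There are finitely many systems of this form, and they do not depend on $\delta$. For an infeasible system, the largest violation is a convex piecewise linear function that attains a positive minimum. If $\delta$ is smaller than all these minima, every system that arises is feasible. ■

**Lemma A.3.** *Suppose $\kappa>0$.*

*(a) There is a finite set $\mathcal B\subset\mathbb R^d$, not depending on $S$, with $\log|\mathcal B|\le Cd\log n$ and the following property. For every $b$, some $\tilde b\in\mathcal B$ has the same indicators $\omega_i^\pm$, and has all $e_i$ and $o_i$ within $n^{-2}$ of their values at $b$.*

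*(b) Let $\zeta=C\kappa^{-1}(m\min\{h,H\}\log n)^{1/2}$, with $C$ large enough. With $P_*$-probability at least $1-1/n$, for all $b$ and all unit vectors $v$,*
$$\Omega(b)\succeq(1-\zeta)\bar\Omega(b)\qquad\text{and}\qquad\Big|\sum_iS_i(A_b'v)_i\,|(A_b'v)_i|\Big|\le\zeta .$$

PROOF OF LEMMA A.3. (a) Consider the hyperplanes $\pm V_i-X_i'b=\pm(\epsilon+j\delta/n^2)$, for $i\le n$, $0\le j\le n^2$ and all choices of signs. They divide $\mathbb R^d$ into at most $(Cn^3)^d$ relatively open faces. Take one point from each face.

(b) Consider the two sums
$$\sum_iS_i\,\frac{\omega_i^+(b)-\omega_i^-(b)}2\,(W_i'v)^2,\qquad\sum_iS_i\,o_i(b)^2\,W_i'v\,|W_i'v|,$$
for $\|v\|\le1$. In each, the squared coefficients of the signs add up to at most $\sum_i(W_i'v)^4\le\min\{h,H\}$.

Apply Hoeffding's inequality and a union bound over $\mathcal B$ and over a $1/n$-net of the unit ball with at most $(3n)^m$ points. Moving $(b,v)$ to these finite sets changes either sum by at most $C/n$, and $\min\{h,H\}\ge1/n$. So, with probability at least $1-1/n$, both sums are at most $\kappa\zeta/2$ in absolute value for all $(b,v)$.

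The first sum equals $v'(\Omega(b)-\bar\Omega(b))v$. Both claims now follow from $\bar\Omega(b)\succeq(\kappa/2)I_m$. ■

The last lemma combines Lindeberg's replacement method with a smooth minimum, as in Chatterjee (2005).

**Lemma A.4.** *Let $g(x)=\min_{j\le N}\|A_jx+p_j\|$, where column $i$ of every $A_j$ has norm at most $\eta_i$. Let $S$ be uniform on $\{-1,1\}^n$, let $G\sim N(0,I_n)$, and put $L=\max\{1,\log N\}$. For all $t\in\mathbb R$ and $\tau>0$,*
$$P\{g(S)>t+3\tau\}\le P\{g(G)>t\}+C\tau^{-4}L^3\sum_i\eta_i^4 .$$

PROOF OF LEMMA A.4. Put $\lambda=L/\tau$ and define
$$R_j(x)=\big(\|A_jx+p_j\|^2+\lambda^{-2}\big)^{1/2},\qquad \tilde g(x)=-\lambda^{-1}\log\sum_je^{-\lambda R_j(x)} .$$
Then $|\tilde g-g|\le\tau$.

As a function of $x_i$, $R_j$ has the form $(u^2(x_i-x_0)^2+v^2)^{1/2}$ with $|u|\le\eta_i$ and $v\ge1/\lambda$. Hence $|\partial_i^r(\lambda R_j)|\le C(\lambda\eta_i)^r$ for $1\le r\le4$. For each such $r$, the absolute values of the $r$th order partial derivatives of $y\mapsto\log\sum_je^{y_j}$ add up to at most $C$. The chain rule gives $|\partial_i^r\tilde g|\le C\lambda^{r-1}\eta_i^r$.

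Take a smooth $\varphi:\mathbb R\to[0,1]$ that is zero below $t+\tau$, is one above $t+2\tau$, and satisfies $|\varphi^{(r)}|\le C\tau^{-r}$ for $r\le4$. Since $1/\tau\le\lambda$,
$$|\partial_i^4(\varphi\circ\tilde g)|\le C\tau^{-1}\lambda^3\eta_i^4 .$$
Replace $S_i$ by $G_i$ one coordinate at a time. Their first three moments agree, so Taylor's theorem gives
$$|E\varphi(\tilde g(S))-E\varphi(\tilde g(G))|\le C\tau^{-4}L^3\sum_i\eta_i^4 .$$
The lemma follows from $I\{g>t+3\tau\}\le\varphi\circ\tilde g\le I\{g>t\}$. ■
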